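# Laplace kernel estimates approximate the coalescent predictive density, with a sharp error exponent

Claude

*Autonomous unpublished manuscript*

## SUMMARY

West (1991) found that the Laplace kernel estimate with window width $(b/n)^{1/2}$ is marginalisation consistent, and asked whether it approximates a Bayesian predictive density. The question is answered here for a classical exchangeable model on the real line, Kingman's coalescent with Brownian mutation of variance $b$. In this model the estimate coincides with the Stephens–Donnelly approximation of population genetics. Its expected Kullback–Leibler divergence from the exact predictive density is shown to be $n^{-\lambda+o(1)}$, where $\lambda\in(\frac12,1)$, numerically about 0.888, is the eigenvalue governing the boundary of the support of super-Brownian motion.

Two consequences hold under the same model. In mean integrated square, the approximation error is negligible beside the estimation error, and no other square integrable kernel or asymptotically different window width achieves this. Also, the product of the successive estimates gives the log likelihood at the true $b$ with mean absolute error $n^{1-\lambda+o(1)}$, and its maximiser over a compact interval containing $b$ converges at a polynomial rate.

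*Some key words:* Coalescent; Fleming–Viot process; Kernel density estimation; Marginalisation consistency; Predictive distribution; Super-Brownian motion.

## 1. GENERAL COMMENTS

West (1991) asked how far a kernel density estimate can be treated as the predictive density of an exchangeable sequence. Bayes' theorem fails, but the marginalisation condition can be met. Among symmetric kernels whose reciprocal characteristic function has a power series, it is met only by the Laplace kernel with window width proportional to $n^{-1/2}$. He left open whether this estimate is close to the predictive density of an actual model. He also pointed out a practical reason to ask: a model would supply a likelihood for the window width.

Recent work takes kernel estimates as the definition of a process, which is not exchangeable, and studies its random limit (Battiston & Cappello, 2025; Hilbert, 2026; Hilbert et al., 2026). It does not give the distance from an exchangeable model.

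The same rule has a second history. Predictive distributions under the coalescent of Kingman (1982) are intractable for most mutation processes. Stephens & Donnelly (2000) proposed to approximate them by choosing one of the $n$ sampled individuals and letting its type mutate for an exponential time of rate $n/2$. They singled out this rule partly by the marginalisation condition, and showed it to be exact for parent-independent mutation. De Iorio & Griffiths (2004) derived it from the generator, and Favero & Koskela (2024) studied its use in large samples with finitely many types. Products of such approximations are widely used as likelihoods, following Li & Stephens (2003).

Suppose now that mutation is Brownian, as in Dawson & Hochberg (1982) and Blum et al. (2004). Brownian motion at an exponential time has a Laplace distribution, so the Stephens–Donnelly rule is exactly West's estimate, including its window width. The two approximation problems are therefore the same.

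This paper determines the exponent of the approximation error. The proof has two parts. Section 3 shows that the error is orthogonal to every symmetric function of the data, and uses an explicit such function to bound it by the extent of the sparse regions of the sample. Testing a stationary equation against a log density is an idea from the entropy method of Guo, Papanicolaou & Varadhan (1988). Section 4 measures the sparse regions, by adapting to the coalescent the killed Ornstein–Uhlenbeck analysis that Mueller, Mytnik & Perkins (2017) developed for super-Brownian motion. Section 5 treats other kernels and the likelihood.

## 2. THE MODEL AND THE THEOREM

Let each pair of ancestral lineages merge at rate one, and let a real type move along each branch as Brownian motion with variance $b>0$ per unit time. The types $X_1,X_2,\ldots$ at the leaves are exchangeable. Give the type of the root a flat prior, and write $m_n$ for the resulting translation invariant joint density. Thus $m_1=1$, and $m_n(0,\cdot)$ is the probability density of the differences $X_j-X_1$. The predictive density and West's estimate are

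$$
p_n(y)=\frac{m_{n+1}(X_1,\ldots,X_n,y)}{m_n(X_1,\ldots,X_n)},\qquad
q_n(y)=\frac1{n\sigma_n}\sum_{j=1}^n k\Big(\frac{y-X_j}{\sigma_n}\Big),
$$

where $k(x)=\frac12e^{-|x|}$ and $\sigma_n^2=b/n$.

The quantities to be compared are invariant under a common translation, so their expectations may be computed with the root at the origin. Let $\mu$ be the de Finetti measure of the sequence. The difference $X_2-X_1$ is Laplace with scale $b^{1/2}$, so

$$
E|\hat\mu(t)|^2=(1+bt^2)^{-1}. \tag{1}
$$

In particular, $\mu$ has a square integrable density $f$. Write $g_t$ for the normal density with mean zero and variance $t$, and put

$$
\mathrm{KL}(p,q)=\int p\log(p/q),\qquad H^2(p,q)=\int(p^{1/2}-q^{1/2})^2\le \mathrm{KL}(p,q).
$$

The exponent comes from the equation

$$
\partial_su=\tfrac12u''-\tfrac12u^2, \tag{2}
$$

about which two published facts are needed.

(a) The equation $F''+xF'+2F-F^2=0$ has exactly one positive even solution with $x^2F(x)\to0$ at infinity (Brezis, Peletier & Terman, 1986). If $u$ solves (2), with $0\le u_0\le Ce^{-ax^2}$ for some $a>0$ and $u_0$ not almost everywhere zero, then $\sup_x|s\,u_s(xs^{1/2})-F(x)|\to0$ as $s\to\infty$ (Escobedo & Kavian, 1988).

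(b) The self-adjoint operator $\psi\mapsto-\frac12\psi''+\frac12x\psi'+F\psi$ on $L^2(g_1)$ has a least eigenvalue $\lambda$, with a positive eigenfunction, and $\frac12<\lambda<1$ (Mueller et al., 2017).

Numerical work reported by Hughes & Perkins (2019) gives $\lambda\approx0.888$. Only the inequalities in (b) are used below.

**Theorem.** *Under the coalescent model above, for every $b>0$, as $n\to\infty$,*

$$
E\,\mathrm{KL}(p_n,q_n)=n^{-\lambda+o(1)},\qquad E\,H^2(p_n,q_n)=n^{-\lambda+o(1)}.
$$

The proof occupies §§3 and 4. Both divergences are invariant under scaling, so in those sections we take $b=n$, making the window width one, and write $p,q$ for $p_n,q_n$. Positive constants $c,C$ may change from line to line and do not depend on $n$.

## 3. AN ORTHOGONALITY RELATION

For functions of $y$, put $(\alpha,\beta)_1=\int(\alpha\beta+\alpha'\beta')\,dy$. Since $k-k''=\delta_0$, the function $k_y=k(\cdot-y)$ satisfies $(k_y,\beta)_1=\beta(y)$.

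**Lemma 1.** *Each $m_N$ is bounded and $\log m_N$ is Lipschitz. If $\Phi$ is a symmetric, translation invariant, Lipschitz function of $n+1$ variables, then*

$$
E\big(p-q,\ \Phi(X_1,\ldots,X_n,\cdot)\big)_1=0. \tag{3}
$$

*Proof.* Put $a=N(N-1)/2$. Conditioning on the most recent merger gives

$$
m_N(x)=\sum_{i<j}\int_0^\infty e^{-at}g_{2bt}(x_i-x_j)\,(S_tm_{N-1})(x^{ij})\,dt. \tag{4}
$$

Here $x^{ij}$ replaces $x_i,x_j$ by their mean, and $S_t$ is Gaussian smoothing, with variance $bt/2$ in that coordinate and $bt$ in the others. Boundedness follows by induction.

Suppose that $\log m_{N-1}$ is Lipschitz. After rescaling $x_i-x_j$, each term of (4) is a multiple of

$$
h(r,z)=\int_0^\infty e^{-at}g_t(r)S_tm_{N-1}(z)\,dt .
$$

The gradient of $\log h$ in $z$ is bounded. Let $\tau_r(t)=|r|g_t(r)/t$ be the Brownian first passage density. Since $g_t(r)=\int_0^t\tau_r(s)g_{t-s}(0)\,ds$,

$$
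|\partial_rh|=\int_0^\infty e^{-at}\tau_r(t)S_tm_{N-1}\,dt,\qquad
h=\int_0^\infty e^{-at}\tau_r(t)S_th(0,\cdot)\,dt.
$$

The induction hypothesis makes $h(0,\cdot)/m_{N-1}$ bounded below. Hence $\partial_r\log h$ is bounded, and $\log m_N$ is Lipschitz.

Equation (4) is the resolvent form of

$$
\Big(a-\tfrac b2\sum_i\partial_i^2\Big)m_N=\sum_{i<j}\delta(x_i-x_j)\,m_{N-1}(x_{-i}),
$$

where $x_{-i}$ omits $x_i$. Take $N=n+1$ and $b=n$, and multiply by $2/n$. Because $q-q''$ is the empirical measure, the equation becomes

$$
\sum_{i=1}^{n+1}(1-\partial_i^2)\big[m_n(x_{-i})\{p(x_i\mid x_{-i})-q(x_i\mid x_{-i})\}\big]=0 .
$$

Integrate against $\Phi$ over configurations modulo translation. A cut-off argument justifies integration by parts, since $p'/p$ and $q'/q$ are bounded and the differences of the $X_j$ have finite means. By symmetry each of the $n+1$ terms equals the left side of (3). ⋄

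Define

$$
M=nq,\qquad A=1+M,\qquad \kappa=1/A,\qquad v=A'/A,\qquad \zeta=\kappa+k*v^2,\qquad \chi=\log(A/M).
$$

Thus $M$ is a weighted count of nearby observations. As $|M'|\le M$, we have $|v|\le1$, $\zeta\le2$ and $|\chi'|\le\kappa$.

**Lemma 2.** *For every $n$,*

$$
E\,\mathrm{KL}(p,q)\le C\,E\int(p+q)\zeta^2+2E\int_{\{M<1\}}p\chi .
$$

*Proof.* We construct a symmetric function whose dependence on its last argument is close to $\log A$. For any finite configuration put $\rho=1+\sum_ik_{x_i}$ and

$$
\Psi=\int\Big(\rho\log\rho-\rho+1+\frac{\rho'^2}{2\rho}\Big)dz .
$$

Adding a point $y$ to the sample changes $\rho$ from $A$ to $A+k_y$. The first order change in $\Psi$ is

$$
(k_y,\log A)_1-\tfrac12k*v^2(y)=\log A(y)-\tfrac12k*v^2(y).
$$

Write $\xi=k_y(z)/A(z)\le\frac12$ and $\omega=\operatorname{sgn}(y-z)$, so that $k_y'=\omega k_y$. The exact remainder is

$$
\int A\Big\{(1+\xi)\log(1+\xi)-\xi+\frac{\xi^2(\omega-v)^2}{2(1+\xi)}\Big\}dz .
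$$

The integrand and, for $z\ne y$, its derivative in $y$ are bounded by $Ck_y(z)^2\kappa(z)$. The jump of $\omega$ contributes at most $C\kappa(y)$ to the derivative of the integral. Moreover $\kappa(z)\le e^{|z-y|}\kappa(y)$, and $|(k*v^2)'|\le k*v^2$. Therefore

$$
\Psi(X_1,\ldots,X_n,y)-\Psi(X_1,\ldots,X_n)=\log A(y)+U(y),\qquad |U|+|U'|\le C\zeta .
$$

In particular $\Psi$ is Lipschitz.

Apply (3) to $\Phi=\log m_{n+1}-\Psi$. Put $w=\log(p/q)$. Then $\Phi$ differs from $w-\chi-U$ by a term free of $y$, and such a term contributes nothing because $\int(p-q)=0$. Hence

$$
E(p-q,w)_1=E(p-q,\chi+U)_1 . \tag{5}
$$

Let $P_n$ be the empirical measure. Using $p'=pw'+e^wq'$ and $(q,\beta)_1=\int\beta\,dP_n$, we find

$$
(p-q,w)_1=\mathrm{KL}(p,q)+\int pw'^2+\int(e^w-1-w)\,dP_n ,
$$

and the last term is nonnegative.

For the right side of (5), use $p'-q'=pw'+(p-q)q'/q$, together with $|q'|\le q$ and the bound $\chi\le2\kappa$ on $\{M\ge1\}$. This gives

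$$
\begin{aligned}
(p-q,\chi+U)_1&\le C\int|p-q|\zeta+C\int p|w'|\zeta+\int_{\{M<1\}}p\chi\\
&\le\tfrac12H^2(p,q)+\int pw'^2+C\int(p+q)\zeta^2+\int_{\{M<1\}}p\chi .
\end{aligned}
$$

The expectations are finite by Lemma 1, and $H^2\le\mathrm{KL}$, so the result follows. ⋄

## 4. THE SPARSE REGIONS OF THE SAMPLE

Let $(\mu_s)$ be the Fleming–Viot process dual to the coalescent, started at $\mu_0=\mu$, with $s$ equal to $n$ times coalescent time. Two standard properties are used (Dawson & Hochberg, 1982; Donnelly & Kurtz, 1996). First, for every $s$ a sample from $\mu_s$ has, up to a common translation, the law described in §2. Secondly, write $Z_s=n\mu_s$ and $Z(\phi)=\int\phi\,dZ$. For smooth $\phi$ with bounded derivatives, $Z_s(\phi)-\frac12\int_0^sZ_r(\phi'')\,dr$ is a continuous martingale whose quadratic variation has rate

$$
Z_s(\phi^2)-n^{-1}Z_s(\phi)^2 .
$$

For a bounded time-dependent test function $u$, Itô's formula shows that $\exp\{-Z_s(u_{S-s})\}$ has drift equal to itself multiplied by

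$$
Z_s\big(\partial u-\tfrac12u''+\tfrac12u^2\big)-(2n)^{-1}Z_s(u)^2 , \tag{6}
$$

where $u$ and its time derivative $\partial u$ are evaluated at $S-s$. It is thus a supermartingale whenever $u$ is a subsolution of (2), even if $u$ changes sign. The initial functions below have finitely many jumps. These are handled by stopping just before $S$ and passing to the limit, since $\mu_S$ has no atoms.

**Lemma 3.** *With probability $1-O(n^{-2})$, we have $|A'|\le C(\log n)^2A^{1/2}$ almost everywhere on the line.*

*Proof.* Draw the sample from $\mu_S$, with $S=n^4$. Let $\Gamma$ be a large constant and let $n^{-1}\le\theta\le1/\log n$. We first show that, for every fixed $y$ and all large $n$,

$$
E\exp\{\pm\theta M'(y)-\Gamma\theta^2M(y)\}\le e . \tag{7}
$$

Take $y=0$; the argument is the same for any $y$. With $\phi=\pm\theta k'+\Gamma\theta^2k$, we have

$$
E\big[e^{-\sum\phi(X_j)}\mid\mu_S\big]\le\exp\{-Z_S(1-e^{-\phi})\},\qquad
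1-e^{-\phi}\ge\phi-\phi^2\ge\pm\theta k'+(\Gamma-2)\theta^2k .
$$

Put $k^s=g_s*k$. Then

$$
k^s\le(1+s)^{-1/2},\qquad \{(k^s)'\}^2\le C_0(1+s)^{-3/2}k^s
$$

for an absolute constant $C_0$. For $s\le1$ the second inequality follows from $|k'|=k$, and for $s\ge1$ from $(k*g_s')^2\le k*(g_s'^2)$. Define

$$
u_s=\pm\theta(k^s)'+a(s)\theta^2k^s,\qquad a(0)=\Gamma-2,\qquad a'=-C_0(1+s)^{-3/2}-\Gamma^2\theta^2(1+s)^{-1/2}.
$$

If $\Gamma\ge2C_0+5$, then $1\le a\le\Gamma$ up to time $s_0=(\Gamma\theta)^{-4}\le S$. On that interval $u$ is a subsolution of (2). At its end,

$$
-u_{s_0}\le k*(\theta|g_{s_0}'|-\theta^2g_{s_0})_+\le\sup_{|x|\ge\theta s_0}|g'_{s_0}(x)|\le e^{-\theta^2s_0/4}\le n^{-1}.
$$

The supermartingale property over $[S-s_0,S]$ now gives (7).

Apply Markov's inequality to (7), for dyadic $\theta$ and for $y$ on a grid of spacing $1/n$ in $[-2n^3,2n^3]$. With probability $1-O(n^{-2})$, all these pairs satisfy

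$$
|M'(y)|\le\Gamma\theta M(y)+7\theta^{-1}\log n .
$$

Choosing $\theta$ of order $A(y)^{-1/2}/\log n$ proves the assertion on the grid. It extends between grid points because $M''\le M\le n$ as measures and $|(\log A)'|\le1$.

Finally, each observation is conditionally normal with variance $S+nT$, where the height $T$ of the tree has an exponential tail. With the required probability, therefore, all observations lie in $[-n^3,n^3]$. Then $|M'|\le M\le1$ outside the grid interval. ⋄

Write $Z=n\mu$. Sparseness around a typical observation is measured by

$$
J(r,R)=E\int\exp\{-rZ[x-R,x+R]\}\,\mu(dx).
$$

Let $u$ solve (2) with $u_0=r1_{[-R,R]}$. For standard Brownian motion $B$ started at zero, put

$$
\Pi(s)=E\exp\Big\{-\int_0^su_t(B_t)\,dt\Big\}.
$$

We need two bounds on $u$, uniform in $r$. Comparison with explicit solutions of (2) gives $u_s\le2/s$, and $u_s(x)\le6(|x|-R)^{-2}$ for $|x|>R$. Suppose that $S\ge R^2$ and $|x|\ge2S^{1/2}$. Then $u_S(x)$ is at most $6/S$ times the probability that Brownian motion from $x$ reaches $[-2S^{1/2},2S^{1/2}]$ by time $S$. Hence, for all $x$,

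$$
u_S(x)\le CS^{-1}e^{-x^2/(4S)}\qquad(S\ge R^2). \tag{8}
$$

**Lemma 4.** *We have $J(r,R)\le e^{1/2}\Pi(n)$. There are absolute constants $\epsilon,c>0$ such that $J(r,R)\ge c\,\Pi(\epsilon n)$ whenever $R^2\le\epsilon n$.*

*Proof.* Let $\nu_s$ be the density at time $s$ of $B$ killed at rate $u$. Then $\partial_s\nu=\frac12\nu''-u\nu$ and $\int\nu_s=\Pi(s)$. Put

$$
V=Z\{u_s(\cdot-y)\},\qquad G=\mu\{\nu_s(\cdot-y)\}e^{-V},\qquad J_s=E\int G\,dy .
$$

Thus $J_s\le\Pi(s)$, and $J_s\to J_0=J(r,R)$ as $s\to0$.

Evaluate $G$ along the Fleming–Viot process, running the time in $u$ and $\nu$ backwards. The drift of $\mu(\nu)$ is $\mu(u\nu)$, and its covariation rate with $V$ is $\mu(u\nu)-\mu(\nu)V/n$. Together with (6), this shows that $G$ has drift $G(V-\frac12V^2)/n$. The functional $\int G\,dy$ is translation invariant, so its expectation is unchanged when $\mu$ is replaced by any $\mu_t$. Consequently

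$$
\frac{dJ_s}{ds}=\frac1nE\int G\,(\tfrac12V^2-V)\,dy . \tag{9}
$$

Since $\frac12V^2-V\ge-\frac12$, the upper bound follows.

For the lower bound, put $S=\epsilon n$. Consider the probability measure obtained by weighting $(\mu,y)$ with $\mu\{\nu_S(\cdot-y)\}/\Pi(S)$. The density of $X_2-X_1$ is at most $\frac12n^{-1/2}$. By (8), the mean of $V$ under this measure is therefore at most $\frac12n^{1/2}\int u_S\le C\epsilon^{-1/2}$. Jensen's inequality gives

$$
J_S\ge\Pi(S)\exp(-C\epsilon^{-1/2}).
$$

Now put

$$
\Lambda(s)=\epsilon^{-2/3}+2\log(S/s),\qquad \delta=\Pi(S)\exp(-\epsilon^{-2/3}).
$$

Since $u_t\le2/t$, we have $\Pi(s)e^{-\Lambda(s)}\le\delta$ for $s\le S$. For small $\epsilon$, the function $V^2e^{-V}$ decreases beyond $\Lambda$. Splitting (9) at $V=\Lambda$ gives

$$
dJ_s/ds\le(2n)^{-1}\Lambda(s)^2(J_s+\delta).
$$

As $n^{-1}\int_0^S\Lambda^2\le C\epsilon^{-1/3}$, it follows that

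$$
J_0\ge\Pi(S)\{\exp(-C\epsilon^{-1/2})-\exp(-\epsilon^{-2/3})\}.
$$

The bracket is positive for a sufficiently small fixed $\epsilon$. ⋄

**Lemma 5.** *Uniformly in $0<r\le1$ and $1\le R\le n^{1/2}$,*

$$
J(r,1)\le n^{o(1)}(r^2n)^{-\lambda},\qquad J(1,R)\le n^{-\lambda+o(1)}R^{2\lambda-3}.
$$

*Moreover, $J\{2,(\log n)^2\}\ge n^{-\lambda-o(1)}$.*

*Proof.* The process $Y_\tau=e^{-\tau/2}B_{e^\tau}$ is a stationary Ornstein–Uhlenbeck process. Killed at rate $F$, it has generator equal to minus the operator in (b). By the spectral theorem,

$$
E\exp\Big\{-\int_0^\tau F(Y_t)\,dt\Big\}\ge ce^{-\lambda\tau}.
$$

If instead $Y_0$ has density $\rho g_1$, the same expectation is at most $\|\rho\|_{L^2(g_1)}e^{-\lambda\tau}$.

Fix a small $\eta>0$. Suppose that, for some $1\le s_0\le n$,

$$
u_{s_0}(x)\ge c/s_0\qquad(|x|\le s_0^{1/2}). \tag{10}
$$

Put $s_1=n^\eta s_0$. Comparison, scaling and (a) show that, for large $n$,

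$$
u_s(x)\ge s^{-1}\{F(xs^{-1/2})-\eta\}\qquad(s\ge s_1).
$$

Condition on $B$ up to time $s_0$, on the event $|B_{s_0}|\le s_1^{1/2}$. The density of $s_1^{-1/2}B_{s_1}$ relative to $g_1$ then has bounded norm in $L^2(g_1)$. Retaining only the killing on $[0,s_0]$ and $[s_1,n]$, we obtain

$$
\Pi(n)\le Cn^{2\eta}(s_0/n)^\lambda\,\Pi(s_0)+2\exp(-n^\eta/2). \tag{11}
$$

If $s_1>n$, this inequality is immediate from $\Pi(n)\le\Pi(s_0)$.

For the first assertion we may assume $r^2n\ge1$. When $R=1$, we have $g_s*u_0\le rs^{-1/2}$, so $(g_s*u_0)/(1+rs^{1/2})$ is a subsolution of (2). Thus (10) holds with $s_0=r^{-2}$. Now use (11) and Lemma 4.

For the second, $(g_s*u_0)/(1+s/2)$ is a subsolution, so (10) holds with $s_0=R^2$. Except with probability $O(e^{-cR^{1/5}})$, the path $B$ stays in $[-R/2,R/2]$ until time $R^{9/5}$. For large $R$, we have $g_s*u_0\ge0.9$ along such a path, and the accumulated killing is at least $3\log R-C$. Hence $\Pi(R^2)\le CR^{-3}$, and (11) and Lemma 4 apply again.

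For the third, let $r=2$ and $R=(\log n)^2$. Use (8) at time $R^2$, followed by comparison, scaling and (a). There is a constant $T_\eta$ such that

$$
u_s(x)\le s^{-1}\{F(xs^{-1/2})+\eta\}\qquad(s\ge s_1=T_\eta R^2).
$$

Before that time $u_s\le2/(1+s)$. Therefore

$$
\Pi(\epsilon n)\ge c(1+s_1)^{-2}(\epsilon n/s_1)^{-\lambda-\eta},
$$

and the lower bound in Lemma 4 completes the proof. ⋄

*Proof of the Theorem.* Put $\ell=C(\log n)^2$. On the event in Lemma 3, $v^2\le\ell^2\kappa$ and $A^{1/2}$ is $\ell$-Lipschitz. Since $A\ge1$, this implies $\kappa(y)\le(1+\ell|y-z|)^2\kappa(z)$. Thus

$$
\zeta\le C\ell^4\kappa,\qquad \int q\kappa^2\le C\ell^4n^{-1}\sum_{j=1}^n\kappa(X_j)^2 .
$$

Off that event we use $\zeta\le2$.

Let $\Delta$ be the distance from $X_{n+1}$ to the nearest of $X_1,\ldots,X_n$. As $M(X_{n+1})\ge\frac12e^{-\Delta}$, we have at this point

$$
\chi1_{\{M<1\}}\le12\kappa^2+(\Delta-1)_+ .
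$$

Lemma 2 therefore gives

$$
E\,\mathrm{KL}(p,q)\le n^{o(1)}\{E\kappa(X_1)^2+E\kappa(X_{n+1})^2\}+2E(\Delta-1)_++O(n^{-2}). \tag{12}
$$

Let $X$ be either $X_1$ or $X_{n+1}$, and let $N$ count those of $X_2,\ldots,X_n$ within distance one of $X$. Then $\kappa(X)\le C/(1+N)$. Given $\mu$ and $X$, the count is binomial with success probability $a=\mu[X-1,X+1]$. The identity for $E\{(N+1)(N+2)\}^{-1}$ bounds the conditional mean of $(1+N)^{-2}$ by $C(1+na)^{-2}$. Hence

$$
E\kappa(X)^2\le C\int_0^\infty re^{-r}J(r,1)\,dr\le C\int_0^1rJ(r,1)\,dr\le n^{-\lambda+o(1)},
$$

where the last integral converges because $\lambda<1$.

Next, $\operatorname{pr}(\Delta>R)\le J(1,R)$. By Lemma 5, its integral over $1\le R\le n^{1/2}$ is at most $n^{-\lambda+o(1)}$, again because $\lambda<1$. For larger $R$ the probability is at most both $n^{-3/2+o(1)}$ and

$$
\operatorname{pr}(|X_{n+1}-X_1|>R)=\exp(-Rn^{-1/2}).
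$$

This range contributes at most $n^{-1+o(1)}$. Substitution in (12) proves the upper bound.

For the lower bound, let $R=(\log n)^2$, and let $D$ be the set of points further than $R$ from the sample. The Laplace tails give $\int_Dq\le e^{-R}$. Also $(1-a)^n\ge e^{-2na}-e^{-n}$ for $0\le a\le1$, so

$$
E\int_Dp=\operatorname{pr}(\Delta>R)\ge J(2,R)-e^{-n}\ge n^{-\lambda-o(1)}.
$$

Finally, $\mathrm{KL}(p,q)\ge H^2(p,q)\ge\frac12\int_Dp-\int_Dq$. ⋄

## 5. OTHER KERNELS, AND A LIKELIHOOD FOR THE WINDOW WIDTH

Return to a fixed $b$, and let $\|\cdot\|$ be the $L^2$ norm. The first corollary compares the approximation error with the estimation error. Its Fourier calculation is that of linear density smoothing (Whittle, 1958; Watson & Leadbetter, 1963). The Theorem adds that nonlinear procedures gain nothing to first order.

**Corollary 1.** *Under the model of §2,*

$$
E\|f-q_n\|^2=\frac1{2b^{1/2}(1+n^{1/2})},\qquad E\|p_n-q_n\|^2\le n^{-\lambda+o(1)} .
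$$

*Let $\tilde q_n$ be the kernel estimate with a fixed square integrable probability density $K$ and nonrandom window widths $h_n$. Then $E\|p_n-\tilde q_n\|^2=o(n^{-1/2})$ if and only if $K$ is a centred Laplace density and, with $K$ scaled to equal $k$, $h_n\sim(b/n)^{1/2}$.*

*Proof.* Smoothing and Fatou's lemma give $E\int f^l\le\sup m_l<\infty$ for each integer $l\ge2$. For translation equivariant functions $\psi$ of the data,

$$
E\int p_n\psi=E\int f\psi . \tag{13}
$$

Taking truncations of $p_n^{l-1}$ for $\psi$, Hölder's inequality gives $E\int p_n^l\le E\int f^l$. In the expansion of $E\int q_n^l$, the terms with $j$ distinct indices contribute at most a constant times $(n\sigma_n)^{j-l}\sup m_j$. Thus $E\int q_n^l$ is also bounded in $n$. Now

$$
(p_n-q_n)^2\le4n^\eta(p_n^{1/2}-q_n^{1/2})^2+n^{-\eta(l-2)}(p_n^l+q_n^l),
$$

so the second assertion follows from the Theorem, with $\eta$ small and $l$ large.

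The kernel of $q_n$ has Fourier transform $\gamma_n(t)=n/(n+bt^2)$. By (1),

$$
E|\hat P_n(t)|^2=\frac{n+bt^2}{n(1+bt^2)},\qquad E\{(\hat f-\gamma_n\hat P_n)\overline{\hat P_n}\}=0 .
$$

Hence $E\|f-q_n\|^2=(2\pi)^{-1}\int(1-\gamma_n)(1+bt^2)^{-1}dt$, which has the stated value. Using (13) as well,

$$
E\|p_n-\tilde q_n\|^2=E\|p_n-q_n\|^2+\frac1{2\pi}\int|\hat K(h_nt)-\gamma_n(t)|^2\frac{n+bt^2}{n(1+bt^2)}\,dt .
$$

With $c_n=h_n/\sigma_n$, the last term is at least $(nb)^{-1/2}\|c_n^{-1}K(\cdot/c_n)-k\|^2$. If this norm tends to zero, then $c_n$ converges to $\|K\|^2/\|k\|^2$ and $K$ is a rescaling of $k$. Conversely, if $K=k$ and $c_n\to1$, the last term is $O\{(c_n-1)^2n^{-1/2}\}$. ⋄

Write $q_j^\beta$ for the Laplace estimate with window width $(\beta/j)^{1/2}$. The likelihood envisaged by West is

$$
L_n(\beta)=\prod_{j=1}^{n-1}q_j^\beta(X_{j+1}).
$$

It is also the product of approximate conditionals for this model.

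**Corollary 2.** *Under the model of §2 with parameter $b$,*

$$
E\,|\log m_n(X_1,\ldots,X_n)-\log L_n(b)|=n^{1-\lambda+o(1)} .
$$

*If $\hat b$ maximises $L_n$ over a fixed compact interval in $(0,\infty)$ containing $b$, then for every $\eta>0$,*

$$
\hat b-b=O_p\big(n^{-(2\lambda-1)/4+\eta}\big).
$$

*Proof.* The mean of $\log\{m_n/L_n(b)\}$ is $\sum_{j<n}E\,\mathrm{KL}(p_j,q_j)$. Its negative part has mean at most $E\{L_n(b)/m_n\}=1$. The first assertion follows.

For the second, we use the affinity argument of Barron & Cover (1991). Successive conditioning gives, for every $\beta$,

$$
E\Big[\{L_n(\beta)/m_n\}^{1/2}\exp\Big\{\tfrac12\sum_{j<n}H^2(p_j,q_j^\beta)\Big\}\Big]\le1 .
$$

Apply Markov's inequality on a grid of spacing $n^{-3}$, and let $\tilde b$ be the grid point nearest $\hat b$. The range of the data is $O_p(n)$, so the derivative of $\log L_n$ is uniformly $O_p(n^{5/2})$. Rounding therefore changes $\log L_n$ by $o_p(1)$. The first assertion, the Theorem and the triangle inequality now yield

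$$
\sum_{j<n}H^2(q_j^b,q_j^{\tilde b})=O_p(n^{1-\lambda+\eta}). \tag{14}
$$

It remains to bound the left side from below. For $n/2\le j<n$ and $\beta$ in the interval, $q_j^\beta\le Cq_n^{\beta_0}$ for a fixed $\beta_0$. The logarithm of this last estimate is $O(n^{1/2})$-Lipschitz, and $E\int(q_n^{\beta_0})^l$ is bounded for each $l$, as in Corollary 1. Its supremum is therefore $O_p(n^\eta)$.

Let $T_j$ be convolution with the function whose transform is $\gamma_j(1-\gamma_j)$. Comparing transforms gives

$$
\|q_j^b-q_j^\beta\|^2\ge c(\beta-b)^2\|T_jP_j\|^2 .
$$

Condition on $f$ and write $\xi=T_j(P_j-f)$. The kernel of $T_j$ has bounded $L^1$ norm and squared $L^2$ norm proportional to $j^{1/2}$. The variance formulae for independent sums then give

$$
E\|\xi\|^2\sim cj^{-1/2},\qquad
\operatorname{var}\|\xi\|^2\le Cj^{-3/2}(1+\|f\|^2),\qquad
\operatorname{var}\int\xi\,T_jf\le Cj^{-3/4}\|f\|\,\|T_jf\|^2 .
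$$

Expanding $\|T_jf+\xi\|^2$ and completing the square shows that

$$
\|T_jP_j\|^2\ge cj^{-1/2}-O_p(j^{-3/4}).
$$

By Markov's inequality, with probability tending to one, at least half the indices in $[n/2,n)$ satisfy $\|T_jP_j\|^2\ge cn^{-1/2}$. For any two densities, $\|q-q'\|^2\le4\max(\sup q,\sup q')H^2(q,q')$. Thus (14) gives

$$
(\tilde b-b)^2=O_p(n^{1/2-\lambda+2\eta}),
$$

as required. ⋄

By exchangeability, the first assertion of Corollary 2 holds for any fixed ordering of the observations. The effect of order on West's log likelihood at the true $b$ is therefore at most about $n^{0.11}$ in mean. The rate obtained for $\hat b$, about $n^{-0.19}$, is an upper bound on its error and is not claimed to be optimal.

## REFERENCES

Barron, A. R. & Cover, T. M. (1991). Minimum complexity density estimation. *IEEE Trans. Inform. Theory* **37**, 1034–54.

Battiston, M. & Cappello, L. (2025). Bayesian predictive inference beyond martingales. arXiv:2507.21874.

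Blum, M. G. B., Damerval, C., Manel, S. & François, O. (2004). Brownian models and coalescent structures. *Theor. Popul. Biol.* **65**, 249–61.

Brezis, H., Peletier, L. A. & Terman, D. (1986). A very singular solution of the heat equation with absorption. *Arch. Rational Mech. Anal.* **95**, 185–209.

Dawson, D. A. & Hochberg, K. J. (1982). Wandering random measures in the Fleming–Viot model. *Ann. Probab.* **10**, 554–80.

De Iorio, M. & Griffiths, R. C. (2004). Importance sampling on coalescent histories. I. *Adv. Appl. Probab.* **36**, 417–33.

Donnelly, P. & Kurtz, T. G. (1996). A countable representation of the Fleming–Viot measure-valued diffusion. *Ann. Probab.* **24**, 698–742.

Escobedo, M. & Kavian, O. (1988). Asymptotic behaviour of positive solutions of a non-linear heat equation. *Houston J. Math.* **14**, 39–50.

Favero, M. & Koskela, J. (2024). Large-sample analysis of cost functionals for inference under the coalescent. arXiv:2412.06004.

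Guo, M. Z., Papanicolaou, G. C. & Varadhan, S. R. S. (1988). Nonlinear diffusion limit for a system with nearest neighbor interactions. *Commun. Math. Phys.* **118**, 31–59.

Hilbert, T. (2026). Predictive inference via kernel density estimates. arXiv:2605.14008.

Hilbert, T., Christensen, D., Svardal, T., Rønneberg, L. & Stoltenberg, E. A. (2026). Posterior uncertainty for kernel density estimates via predictive inference. arXiv:2607.03927.

Hughes, T. & Perkins, E. (2019). On the boundary of the zero set of super-Brownian motion and its local time. *Ann. Inst. H. Poincaré Probab. Statist.* **55**, 2395–422.

Kingman, J. F. C. (1982). The coalescent. *Stoch. Proces. Appl.* **13**, 235–48.

Li, N. & Stephens, M. (2003). Modeling linkage disequilibrium and identifying recombination hotspots using single-nucleotide polymorphism data. *Genetics* **165**, 2213–33.

Mueller, C., Mytnik, L. & Perkins, E. (2017). On the boundary of the support of super-Brownian motion. *Ann. Probab.* **45**, 3481–534.

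Stephens, M. & Donnelly, P. (2000). Inference in molecular population genetics. *J. R. Statist. Soc.* B **62**, 605–55.

Watson, G. S. & Leadbetter, M. R. (1963). On the estimation of the probability density, I. *Ann. Math. Statist.* **34**, 480–91.

West, M. (1991). Kernel density estimation and marginalization consistency. *Biometrika* **78**, 421–5.

Whittle, P. (1958). On the smoothing of probability density functions. *J. R. Statist. Soc.* B **20**, 334–43.
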